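# Recovering the Hidden Labels of Stochastic Kronecker Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic Kronecker graph has one vertex for each word in $[q]^k$, and joins $u$ to $v$ with probability $\prod_i\Theta(u_i,v_i)$ for a symmetric $q\times q$ *initiator* $\Theta$. Fitting this model runs into the *node correspondence problem*: an observed graph does not say which word belongs to which vertex. The standard approach, KronFit, searches over permutations heuristically and has no recovery guarantee.

We solve this problem in near-linear time, without knowing $\Theta$, for every fixed primitive initiator in which no two rows are proportional. Let $r_1,\dots,r_q$ be the row sums of $\Theta$. We recover the exact labels of the endpoints of almost all edges if $\sum_a r_a\ln r_a>0$, of almost all vertices if $\prod_a r_a>1$, and of all vertices if $\min_a r_a>1$. All three thresholds are information-theoretically sharp. Under the first condition we also estimate $\Theta$ at a rate that is optimal up to logarithmic factors, even among estimators that are given the labels.

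The main step is to show that logarithms of random-walk probabilities approximate a Gram matrix of the hidden labels. We then build cumulant tensors from this matrix and use them to separate the digits.

## 1 Introduction

Stochastic Kronecker graphs [LF07, LCK+10] are a widely used generative model for large networks. A handful of parameters produces uneven degrees, a dense core, and small diameter.

Fix $q\ge2$ and a symmetric matrix $\Theta\in[0,1]^{q\times q}$. Let $V=[q]^k$ and $n=q^k$. Every unordered pair $\{u,v\}$, loops included, is an edge of $G=(V,E)$ independently with probability

$$P(u,v)=\Theta^{\otimes k}(u,v)=\prod_{i=1}^k\Theta(u_i,v_i).$$

The learner knows $q$ and sees $G$ with its vertices renamed uniformly at random. The goal is to recover the words and the initiator.

Some ambiguity is unavoidable. Call a bijection $\sigma:V\to[q]^k$ a *valid labeling* if $P(u,v)=\Theta'^{\otimes k}(\sigma u,\sigma v)$ for all $u,v$, where $\Theta'$ is $\Theta$ with its symbols renamed. Unless $\Theta$ is itself a Kronecker product up to renaming, a valid labeling can only permute the $k$ positions and rename symbols within them (Corollary 4.8).

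The problem arises in several settings.

**Fitting network models.** The likelihood of $\Theta$ is a sum over all $n!$ assignments of words to vertices. Leskovec and Faloutsos [LF07] identified this correspondence problem as a main obstacle to fitting the model. Their algorithm, KronFit, samples assignments with a Metropolis chain. To our knowledge, no polynomial-time algorithm has been proved to find the correspondence, even for general $2\times2$ initiators.

**Overlapping communities.** Each position partitions the vertices into $q$ groups, so the graph contains $k$ overlapping clusterings. Viewed as a block model, it has one block per vertex. Methods that need many vertices with the same membership profile do not apply.

**Graph embeddings.** Popular embedding methods implicitly factor a matrix of logarithms of random-walk probabilities [QDM+18]. Kronecker graphs give a setting in which one can ask whether such a matrix determines the discrete attributes that generated the network.

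### 1.1 Our Results

Throughout, $\Theta$ is fixed and $k\to\infty$.

**Assumption 1.1.** The initiator is primitive, meaning that some power of it is entrywise positive. No row of it is a multiple of another row.

**Remark 1.2.** Without primitivity, $P$ splits into exponentially many components. If rows $a$ and $a'$ are proportional, then exchanging an $a$ with an $a'$ inside a word changes none of its edge probabilities, so its digits cannot be identified. For $q=2$, the assumption holds for every positive nonsingular initiator.

Let $r_a=\sum_b\Theta(a,b)$, $R=\sum_ar_a$, and $\rho_a=r_a/R$. Define

$$\gamma_E=\sum_a\rho_a\ln r_a,\qquad \gamma_V=\frac1q\sum_a\ln r_a,\qquad \gamma_{\min}=\min_a\ln r_a.$$

These satisfy $\gamma_{\min}\le\gamma_V\le\gamma_E$.

**Theorem 1.3** (Label recovery, informal version of Theorem 4.10). *Suppose Assumption 1.1 holds and $\gamma_E>0$. There is an algorithm running in time $(n+|E|)\operatorname{polylog}n$ which, with high probability, labels a set $C$ of vertices in exact agreement with a valid labeling. For some constant $c>0$:*

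1. *All but an $n^{-c}$ fraction of the edges have both endpoints in $C$.*
2. *If $\gamma_V>0$, then $C$ contains all but an $n^{-c}$ fraction of the vertices.*
3. *If $\gamma_{\min}>0$, then $C$ contains every vertex.*

The algorithm is not given $\Theta$. It has one tuning parameter, which can be any odd constant that is large enough in terms of $\Theta$. It abstains on vertices outside $C$, so with high probability it outputs no wrong label.

**Remark 1.4.** The expected average degree is $(R/q)^k$, and $\gamma_E=\ln R-\operatorname{Ent}(\rho)\ge\ln(R/q)$. So $\gamma_E>0$ whenever the average degree grows. This includes initiators such as $\left(\begin{smallmatrix}0.9&0.5\\0.5&0.2\end{smallmatrix}\right)$, for which almost all vertices are isolated.

**Estimating the initiator.** Simply discarding the unlabeled edges would bias an estimate of $\Theta$. We remove this bias by a fixed-point iteration.

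**Theorem 1.5** (Informal version of Theorem 5.1). *Under the same conditions and in the same running time, $\Theta$ can be estimated, up to renaming symbols, with error $O(\log n/\sqrt{|E|})$.*

**Lower bounds.** Unlimited computation does not improve any of the three thresholds.

**Theorem 1.6** (Informal version of Theorem A.2 and Proposition A.3). *If $\gamma_E<0$, no algorithm correctly labels an endpoint of more than an $o(1)$ fraction of the edges. If $\gamma_V<0$, none correctly labels more than $o(n)$ vertices. If $\gamma_{\min}<0$, none correctly labels every vertex. When the entries of $\Theta$ are below $1$, the rate in Theorem 1.5 is optimal up to a factor $O(\log^2n)$, even with known labels.*

We do not treat directed graphs, or the boundary cases in which one of the three exponents equals zero.

### 1.2 Related Work

**Fitting Kronecker graphs.** Gleich and Owen [GO12] fit symmetric $2\times2$ initiators by matching subgraph counts, which avoids the correspondence problem and produces no labels. Liao et al. [LXNX23] propose approximate inference based on a low-rank approximation. Alabi and Kalimeris [AK23] study identifiability from degree distributions.

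**Connectivity.** The conditions $\gamma_V>0$ and $\gamma_{\min}>0$ are the known thresholds for a giant component and for connectivity. They are due to Mahdian and Xu [MX11] for $q=2$ and to Radcliffe and Young [RY15] in general. As in [RY15], we follow the symbol frequencies of a word along a random walk and use concentration of the normalized adjacency matrix. We need a finer conclusion than connectivity, namely the law of the walk from each starting vertex.

**Subsampled hypercubes.** Kapralov, Trevisan, and Wrzos-Kaminska [KTW26] recover the coordinates of a subsampled hypercube in exponential time. Buhai, Mazzali, and Wrzos-Kaminska [BMW26] do so efficiently using sum-of-squares. There the host graph is known and regular. Here the edge probabilities are unknown, and expected degrees can differ by powers of $n$.

**Tensors from pairwise data.** Chen, Song, Tao, and Zhang [CSTZ22] recover a random sparse Boolean matrix from its Gram matrix by averaging over rows to build a third-order tensor. A related construction is used for community detection in [AGHK14]. We use this technique with cumulants of order up to $2q$, because third cumulants can vanish and one digit can occupy several dimensions. Separating such blocks is an instance of independent subspace analysis [Car98]. For this we use the center of a multilinear form [Har75] and block diagonalization by a random commuting matrix [MM11].

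### 1.3 Notation

The *type* $\pi_v$ of a word $v$ is the empirical distribution of its symbols. We write $\operatorname{Ent}$ for entropy in nats, $A$ for the adjacency matrix, and $\deg(u)=\sum_vA_{uv}$. The expected degree is $d(u)=\prod_ir_{u_i}$. Measures are row vectors and functions are column vectors.

"With high probability" means with probability $1-o(1)$. Implicit constants may depend on $\Theta$ and the tuning parameter, and $k$ is assumed large in terms of both. Running times count arithmetic operations.

## 2 Technical Overview

Let $K(a,b)=\Theta(a,b)/r_a$. This is a reversible Markov chain with stationary law $\rho$. The random walk on the weighted graph $P$ is $\mathbf K=K^{\otimes k}$, with stationary law $\boldsymbol\rho(u)=d(u)/R^k$. Since the digits move independently,

$$M(v,u):=\ln\frac{\mathbf K^\ell(v,u)}{\boldsymbol\rho(u)}=\sum_{i=1}^kL(v_i,u_i),\qquad L(a,b):=\ln\frac{K^\ell(a,b)}{\rho_b},\tag{1}$$

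for any large constant $\ell$. Thus $M$ has rank $O(k)$, although $P$ may have full rank. We must estimate $M$ from one sparse graph and then extract digits from it.

### 2.1 From Walks to a Gram Matrix

We run the random walk on $G$ and kill it when it meets a vertex of low degree. A vertex is *certified* if the walk from it is very likely to survive $\ell$ steps. The algorithm can check this condition directly.

We prove that the walk from every certified vertex $v$ has a law close to $\mathbf K^\ell(v,\cdot)$. Spectral concentration alone does not give this, because a point mass has a huge $L^2$ norm. Scalar concentration alone does not give it either, because it only controls averages of fixed test functions. We use the first to show that the walk spreads out, and the second to identify its law once it has spread.

After centering, (1) is a Gram matrix with respect to a possibly indefinite form. Sampling $\operatorname{poly}(k)$ of its columns gives, for every certified $v$, a vector $(\psi(v_1),\dots,\psi(v_k))$ up to one common unknown rotation. Here $\psi$ is an embedding of the alphabet.

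### 2.2 From the Gram Matrix to Digits

Under $\boldsymbol\rho$ the digits are independent, so the cumulant tensors of these vectors are block diagonal. We find the blocks by solving a linear system for the symmetric matrices that can be moved between the arguments of every cumulant tensor.

The blocks may be finer than the digits. We show that this happens only when $\Theta$ itself factors as a Kronecker product. In that case we recover the factors and regroup them into a valid labeling.

> **Algorithm 1: KroneckerRecover$(G,q,m)$**
>
> The parameters $\delta,\ell,\zeta,N$ are set in Section 3.1.
>
> 1. Let $H=\{u:\deg(u)\ge e^{\delta k}\}$. Set $W(u,v)=A_{uv}/\deg(u)$ for $u,v\in H$, and $W(u,v)=0$ otherwise.
> 2. Let $C=\{v:W^\ell\mathbf 1(v)\ge1-\zeta\}$ be the set of certified vertices.
> 3. Sample independent landmarks $z_1,\dots,z_N$ from the law $\hat\rho$ on $C$ proportional to degree. For $v\in C$, let $\hat M(v,z_j)=\ln\big(W^\ell(v,z_j)/\hat\rho(z_j)\big)$, clipped to $[-k,k]$.
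> 4. Center and factor $\hat M$ to obtain a vector $\hat y(v)$ for each $v\in C$ (Lemma 4.5).
> 5. Form the cumulant tensors of the landmark vectors and split them into blocks (Lemma 4.9).
> 6. Group the blocks into $k$ digits and return the labels on $C$ (Theorem 4.10).

**Roadmap.** Section 3 sets the parameters and collects tools. Section 4 analyzes Algorithm 1. Section 5 estimates the initiator, and Appendix A proves the lower bounds.

## 3 Preliminaries

Assumption 1.1 is in force throughout. In Sections 3–5 we also assume $\gamma_E>0$, which implies $R>1$.

### 3.1 Parameters and Basic Definitions

For an odd constant $m$, set

$$\delta=\frac1m,\quad t=4qm^2,\quad \ell=t+m,\quad \eta=e^{-\delta k/3},\quad\zeta=e^{-\delta^3k},\quad\Lambda=\zeta^{-1/8}.$$

Note that $\ell$ is odd. Let $N=k^{c_q}$ for a sufficiently large integer $c_q$ depending only on $q$. Let $\beta=1+\max_a|\ln r_a|$. We take $m$ large enough that

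$$\gamma_E\ge3\delta,\qquad \delta\le\frac1{16\beta^2},\qquad \left|\ln\frac{K^s(a,b)}{\rho_b}\right|\le\frac{\delta^3}8\quad\text{for all }s\ge m\text{ and all }a,b.\tag{2}$$

The last condition holds for large $m$ because a primitive chain converges geometrically. It follows that $\eta\le\zeta^2$ and

$$\Lambda^{-1}\le\mathbf K^s(v,u)/\boldsymbol\rho(u)\le\Lambda\qquad(s\ge m).\tag{3}$$

**Definition 3.1.** A vertex $v$ is *good* if $\langle\pi_vK^s,\ln r\rangle\ge2\delta$ for every $s\ge0$.

The inner product equals $k^{-1}(\mathbf K^s\ln d)(v)$, so goodness does not depend on which valid labeling is used.

**Fact 3.2.**

1. Every vertex in $S_*=\{v:\|\pi_v-\rho\|_1\le2\delta^2\}$ is good, and $\boldsymbol\rho(S_*)=1-e^{-\Omega(k)}$.
2. If $\gamma_V\ge3\delta$, all but an $e^{-\Omega(k)}$ fraction of the vertices are good.
3. If $\gamma_{\min}\ge2\delta$, all vertices are good.

*Proof.* The matrix $K$ fixes $\rho$ and does not increase $\ell_1$ distances. So $v\in S_*$ implies $\langle\pi_vK^s,\ln r\rangle\ge\gamma_E-2\delta^2\beta\ge2\delta$. Hoeffding's inequality gives the mass of $S_*$.

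For the second claim, let $p_0$ be uniform on $[q]$ and let $p_s=p_0K^s$. Data processing gives $\mathrm{KL}(p_s\|\rho)\le\mathrm{KL}(p_0\|\rho)$, which rearranges to

$$\langle p_s,\ln r\rangle\ge\gamma_V+\ln q-\operatorname{Ent}(p_s)\ge\gamma_V.$$

Hence all types within $2\delta^2$ of $p_0$ are good, and Hoeffding's inequality applies again. The third claim is immediate. ∎

Letting $s\to\infty$ in the last display also shows $\gamma_E\ge\gamma_V$.

### 3.2 Tools

**Lemma 3.3** (Matrix Bernstein [Tro12]). *Let $X_j$ be independent, mean-zero, symmetric matrices of dimension at most $n$, with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le w$. Then*

$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge x\Big]\le2n\exp\Big(-\dfrac{x^2}{2w+2bx/3}\Big).$$

**Lemma 3.4** (Matrix scaling [Sin67]). *Let $Q$ be an entrywise positive square matrix and $p$ a positive probability vector. Exactly one matrix of the form $D_1QD_2$, with $D_1,D_2$ positive diagonal, has both marginals equal to $p$.*

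We also use the Weyl and Davis–Kahan bounds [DK70]. A symmetric perturbation of norm $\varepsilon$ moves eigenvalues by at most $\varepsilon$. If an interval of the spectrum is separated from the rest by $\Delta\ge4\varepsilon$, its spectral projection moves by $O(\varepsilon/\Delta)$.

The $j$-th cumulant $\kappa_j$ of a random vector is a symmetric $j$-linear form. Moments and cumulants up to any given order are polynomial functions of each other. The cumulants of a concatenation of independent vectors are the direct sums of their individual cumulants.

## 4 The Recovery Algorithm

Sections 4.1–4.3 compare the observed walk with $\mathbf K$. Section 4.4 constructs the embedding, and Sections 4.5 and 4.6 split it into blocks. Section 4.7 completes the proof of Theorem 1.3.

### 4.1 Concentration

Let $H'=\{u:d(u)\ge e^{\delta k}/2\}$ and $D=\operatorname{diag}(d)$. Define

$$f_{\rm low}(w)=\mathbf 1[d(w)<2e^{\delta k}],\qquad f_u(w)=\frac{\mathbf K^m(w,u)}{\Lambda\boldsymbol\rho(u)}\quad(u\in V).$$

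Let $\mathcal F$ consist of $\mathbf 1$ and all functions $\mathbf K^sf_{\rm low}$ and $\mathbf K^sf_u$ with $0\le s\le\ell$. This family is deterministic and has size $O(n)$. By (3), its members take values in $[0,1]$.

**Lemma 4.1.** *With high probability:*

1. *$H\subseteq H'$.*
2. *$|Af(w)-d(w)\mathbf Kf(w)|\le\eta d(w)/4$ for all $w\in H'$ and $f\in\mathcal F$.*
3. *The restriction of $D^{-1/2}(A-P)D^{-1/2}$ to $H'$ has norm at most $\eta$.*

*Proof.* Both $\deg(w)$ and $Af(w)$ are sums of independent variables in $[0,1]$, with mean at most $d(w)$. By Bernstein's inequality, each requirement in the first two claims fails with probability $\exp(-\Omega(e^{\delta k/3}))$. There are $O(n^2)$ such requirements.

For the third claim, write the matrix as a sum over unordered pairs. Each summand has norm at most $2e^{-\delta k}$. The sum of the expected squares is diagonal, with entries at most $\sum_{v\in H'}P(u,v)/(d(u)d(v))\le2e^{-\delta k}$. Apply Lemma 3.3. ∎

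From now on we assume these three conclusions. They imply that $f_{\rm low}=1$ outside $H$, and that

$$\left|\frac{Af(w)}{\deg(w)}-\mathbf Kf(w)\right|\le\eta\qquad(w\in H,\ f\in\mathcal F).\tag{4}$$

### 4.2 Good Vertices Are Certified

Fix $v\in H$. Let $\nu_s=W^s(v,\cdot)$, and let $\lambda_s=1-\nu_s\mathbf 1$ be the mass lost in $s$ steps.

**Lemma 4.2.** *If $f,\mathbf Kf,\dots,\mathbf K^{s-1}f\in\mathcal F$, then $|W^sf(v)-\mathbf K^sf(v)|\le s\eta+\lambda_s$.*

*Proof.* For $w\in H$ and $f'\in\mathcal F$, (4) gives $|(W-\mathbf K)f'(w)|\le\eta+1-W\mathbf 1(w)$. Insert this into

$$W^s-\mathbf K^s=\sum_{j<s}W^j(W-\mathbf K)\mathbf K^{s-1-j}.$$

Since $\nu_j$ is supported on $H$, the $j$-th term contributes at most $\eta+\lambda_{j+1}-\lambda_j$. ∎

**Lemma 4.3.** *Every good vertex belongs to $C$.*

*Proof.* Let $v$ be good. Then $d(v)\ge e^{2\delta k}$, so $v\in H$. For $w\sim\mathbf K^s(v,\cdot)$, the variable $\ln d(w)$ is a sum of $k$ independent terms in $[-\beta,\beta]$, with mean at least $2\delta k$. Hoeffding's inequality and (2) give

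$$\mathbf K^sf_{\rm low}(v)\le e^{-\delta^2k/(8\beta^2)}\le\zeta^2.$$

By (4), $1-W\mathbf 1(w)\le\mathbf Kf_{\rm low}(w)+\eta$ on $H$. Applying Lemma 4.2 to $\mathbf Kf_{\rm low}$ gives, for $s<\ell$,

$$\lambda_{s+1}-\lambda_s\le\nu_s\mathbf Kf_{\rm low}+\eta\le\zeta^2+\ell\eta+\lambda_s.$$

Hence $\lambda_\ell\le2^\ell(\zeta^2+\ell\eta)\le\zeta$. ∎

### 4.3 The Law of the Walk

**Lemma 4.4.** *Every $v\in C$ satisfies $\|W^\ell(v,\cdot)-\mathbf K^\ell(v,\cdot)\|_1=O(\Lambda\zeta)$.*

*Proof.* Give signed measures the norm $\|\nu\|_*=(\sum_u\nu(u)^2/\boldsymbol\rho(u))^{1/2}$, which dominates $\|\nu\|_1$. The induced norm of a matrix $X$ is $\|X\|_*=\|D^{1/2}XD^{-1/2}\|$. A subscript $H$ means that rows and columns outside $H$ are set to zero.

We have $\|\mathbf K_H\|_*\le1$. By Lemma 4.1, $\|D^{-1}A_H-\mathbf K_H\|_*\le\eta$, and $W$ is obtained from $D^{-1}A_H$ by scaling its rows by factors within $\eta/3$ of $1$. Therefore $\|W-\mathbf K_H\|_*\le2\eta$, and

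$$\|W^m-\mathbf K_H^m\|_*\le3m\eta.\tag{5}$$

We first show that the walk spreads out. By (3), $\nu_s\mathbf K_H^m\le\nu_s\mathbf K^m\le\Lambda\boldsymbol\rho$ pointwise. Together with (5), this gives

$$\|\nu_{s+m}\|_*\le\Lambda+3m\eta\|\nu_s\|_*.$$

Initially $\|\nu_0\|_*=(R^k/d(v))^{1/2}\le q^k$. Since $\eta^{4qm}=e^{-4qk/3}$, iterating $4qm$ times gives $\|\nu_t\|_*\le2\Lambda$.

Now compare the four measures

$$\nu_\ell,\qquad\nu_t\mathbf K_H^m,\qquad\nu_t\mathbf K^m,\qquad\mathbf K^\ell(v,\cdot).$$

The first two are within $6m\eta\Lambda$ in $\ell_1$, by (5). As $v$ is certified, the second has mass at least $1-\zeta-6m\eta\Lambda$. It is dominated by the third, which has mass at most $1$. So these two are within $\zeta+6m\eta\Lambda$. Finally, Lemma 4.2 gives

$$|\nu_t\mathbf K^m(u)-\mathbf K^\ell(v,u)|=\Lambda\boldsymbol\rho(u)\,|W^tf_u(v)-\mathbf K^tf_u(v)|\le\Lambda\boldsymbol\rho(u)(t\eta+\zeta).$$

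Sum over $u$ and use $\eta\le\zeta$. ∎

### 4.4 Constructing the Embedding

The matrix $L$ in (1) is symmetric by reversibility. Let $\bar L$ be obtained by subtracting its row and column means under $\rho$ and adding back its overall mean. Diagonalizing in $L^2(\rho)$ gives

$$\bar L(a,b)=\psi(a)^\top B\psi(b),\qquad\mathbb E_\rho\psi=0,\qquad\mathbb E_\rho\psi\psi^\top=I_h,$$

where $B$ is an invertible diagonal $h\times h$ matrix and $h<q$.

The map $\psi$ is injective. Indeed, if $\psi(a)=\psi(a')$, then $L(a,\cdot)-L(a',\cdot)$ is constant. Rows $a$ and $a'$ of the stochastic matrix $K^\ell$ are then proportional, hence equal. Since $K$ is diagonalizable, it has the same left kernel as $K^\ell$. So rows $a$ and $a'$ of $K$ are equal, and Assumption 1.1 forces $a=a'$.

Set $y(v)=(\psi(v_1),\dots,\psi(v_k))$ and $\mathbf B=B\oplus\dots\oplus B$. The doubly centered version of $M$ is $y(v)^\top\mathbf By(u)$.

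Write $X\approx X'$ if $\|X-X'\|=O(k^cN^{-1/2})$ for an exponent $c$ that depends only on $q$, and not on $c_q$. We choose $c_q$ so that all such errors below are $o(k^{-4})$.

**Lemma 4.5.** *From $\hat M$ one can compute a matrix $\hat B$ and vectors $\hat y(v)$ with the following property. With high probability there is an orthogonal matrix $U$ such that*

$$\hat B\approx U^\top\mathbf BU,\qquad\hat y(v)\approx U^\top y(v)\quad\text{for all }v\in C.$$

*Moreover, the empirical cumulants of $\hat y(z_1),\dots,\hat y(z_N)$ of order at most $2q$ are $\approx$ the cumulants of $U^\top y$ under $\boldsymbol\rho$.*

*Proof.* By Lemmas 4.1 and 4.3 and Fact 3.2, $\boldsymbol\rho(C)=1-e^{-\Omega(k)}$ and $\hat\rho=(1\pm e^{-\Omega(k)})\boldsymbol\rho$ on $C$. By Hoeffding's inequality, with high probability the empirical law of the landmarks on every set of at most $2q$ positions is $\approx$ its law under $\boldsymbol\rho$.

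Fix $v\in C$. Lemma 4.4 and (3) give

$$\mathbb E_{z\sim\hat\rho}\left|\frac{W^\ell(v,z)}{\mathbf K^\ell(v,z)}-1\right|=O(\Lambda^2\zeta)=O(\zeta^{3/4}).$$

So a landmark has relative error above $\zeta^{1/4}$ with probability $O(\zeta^{1/2})$. The probability that at least $k$ landmarks do is at most $(O(N\zeta^{1/2}))^k=e^{-\Omega(k^2)}$. This allows a union bound over all $v\in C$. The exceptional entries of $\hat M$ have error at most $2k$ because of the clipping, and the others have error $e^{-\Omega(k)}$. Thus every row of $\hat M-M$ has root mean square $\approx0$.

Let $\alpha(v)$ be the mean of row $v$ of $\hat M$, and let $\bar\alpha$ be the mean of $\alpha$ over the landmarks. Define $x_v\in\mathbb R^N$ by

$$x_v(j)=N^{-1/2}\big(\hat M(v,z_j)-\alpha(v)-\alpha(z_j)+\bar\alpha\big).$$

Let $Y$ have rows $y(z_j)^\top/\sqrt N$. The preceding estimates give $Y^\top Y\approx I$, and $x_v\approx Y\mathbf By(v)$ uniformly over $C$.

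Form the matrix with columns $x_{z_j}/\sqrt N$ and symmetrize it. The result is $\approx Y\mathbf BY^\top$, which has rank $hk$ and nonzero eigenvalues bounded away from zero. Let the diagonal matrix $\hat B$ contain the computed eigenvalues of magnitude above $1/k$, and let $\hat Y$ contain the corresponding orthonormal eigenvectors. By Weyl and Davis–Kahan, $\hat Y\approx YU$ for some orthogonal $U$, and hence $\hat B\approx U^\top\mathbf BU$. It follows that

$$\hat y(v):=\hat B^{-1}\hat Y^\top x_v\approx U^\top y(v).$$

The last claim follows because cumulants are polynomials in moments. ∎

### 4.5 Structure of the Cumulant Tensors

This subsection is deterministic. It needs only Assumption 1.1 and an odd $\ell$ for which $K^\ell$ is positive.

Let $\kappa_j$ be the cumulants of $\psi$ under $\rho$. Let $\mathcal Z$ be the space of symmetric matrices $X$ satisfying

$$XB=BX,\qquad\kappa_j(Xx_1,x_2,\dots,x_j)=\kappa_j(x_1,Xx_2,\dots,x_j)\quad(3\le j\le2q)\tag{6}$$

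for all vectors $x_1,\dots,x_j$.

**Lemma 4.6.**

1. *If $\kappa_j(x,\cdot,\dots,\cdot)=0$ for all $3\le j\le2q$, then $x=0$.*
2. *The space $\mathcal Z$ is spanned by nonzero, mutually orthogonal projections $\Pi_1,\dots,\Pi_g$ that sum to $I$.*
3. *Let $\Sigma_s$ be the set of values of $\Pi_s\psi$. The map $a\mapsto(\Pi_s\psi(a))_{s\le g}$ is a bijection from $[q]$ to $\Sigma_1\times\dots\times\Sigma_g$. Under it, $\Theta/R=\mu_1\otimes\dots\otimes\mu_g$, where $\mu_s$ is a symmetric probability distribution on $\Sigma_s\times\Sigma_s$.*

*Proof.* For the first claim, suppose $x\ne0$. Then $\langle x,\psi\rangle$ has the same first $2q$ moments as a nondegenerate Gaussian. But the polynomial $\xi\mapsto\prod_a(\xi-\langle x,\psi(a)\rangle)^2$ has degree $2q$, mean zero under the first law, and positive mean under the second.

For the second claim, note that $\kappa_j$ is symmetric, so an element of $\mathcal Z$ can be moved between any two arguments. For $X,X'\in\mathcal Z$, moving $X$ out of the first argument and then $X'$ gives

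$$\kappa_j(XX'x_1,x_2,x_3,\dots)=\kappa_j(x_1,Xx_2,X'x_3,\dots).$$

Moving $X$ back and then $X'$ shows that this equals $\kappa_j(X'Xx_1,x_2,x_3,\dots)$. By the first claim, $XX'=X'X$. Hence $XX'$ is symmetric and satisfies (6). So $\mathcal Z$ is a commutative algebra of symmetric matrices containing $I$. Such an algebra is spanned by the projections onto its joint eigenspaces.

For the third claim, fix $s$. All mixed cumulants of $\Pi_s\psi$ and $(I-\Pi_s)\psi$ of order at most $2q$ vanish. For order two this holds because the covariance is $I$, and for higher orders it follows from (6). Their joint moments of order at most $2q$ therefore factor. Each of the two vectors takes at most $q$ values, so the indicator of any value agrees on the support with a polynomial of degree less than $q$. The two vectors are thus independent.

This holds for every $s$, so $\Pi_1\psi,\dots,\Pi_g\psi$ are mutually independent. Since $\psi$ is injective and $\rho$ has full support, we obtain the stated bijection and a factorization $\rho=\bigotimes_s\rho^{(s)}$.

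It remains to factor $\Theta$. Define $Q_s(x,x')=\exp(x^\top Bx')$ on $\Sigma_s\times\Sigma_s$. Because $B$ commutes with each $\Pi_s$, the matrix

$$J(a,b)=\rho_aK^\ell(a,b)=\rho_a\rho_be^{L(a,b)}$$

is a diagonal scaling of $\bigotimes_sQ_s$. Both of its marginals are $\rho$. Let $J_s$ be the scaling of $Q_s$ with both marginals $\rho^{(s)}$. The uniqueness in Lemma 3.4 shows that each $J_s$ is symmetric and that $J=\bigotimes_sJ_s$.

With $D_\rho=\operatorname{diag}(\rho)$, we have

$$D_\rho^{-1/2}JD_\rho^{-1/2}=\big(D_\rho^{-1/2}(\Theta/R)D_\rho^{-1/2}\big)^\ell.$$

As $\ell$ is odd, a real symmetric matrix has a unique real symmetric $\ell$-th root. The root of the left side is therefore the Kronecker product of the roots of its factors. So $\Theta/R$ is a Kronecker product of symmetric matrices. Normalize each factor to have entry sum $1$. The factors are then marginals of $\Theta/R$, hence nonnegative. ∎

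Call $\Pi_s\psi(v_i)$ the $(i,s)$-th *subdigit* of $v$. Let $\Pi_{i,s}$ be the copy of $\Pi_s$ acting on block $i$ of $\mathbb R^{hk}$. Consider system (6) with $\mathbf B$ and the cumulants of $y$ in place of $B$ and $\kappa_j$. Let $\mathcal L$ be the linear map sending a symmetric matrix to the list of residuals of this system, with Frobenius norms on both sides.

**Lemma 4.7.** *The kernel of $\mathcal L$ is spanned by the $\Pi_{i,s}$. Its nonzero singular values are bounded below by a positive constant independent of $k$.*

*Proof.* The cumulants of $y$ are direct sums, so each $\Pi_{i,s}$ is in the kernel. Now split an arbitrary symmetric $X$ into blocks $X_{i'i}$.

Take $x_1$ in block $i$ and $x_2,\dots,x_j$ in block $i'\ne i$. The right side of the cumulant equation vanishes, because $x_1$ and $x_3$ lie in different blocks. The left side is $\kappa_j(X_{i'i}x_1,x_2,\dots,x_j)$. By Lemma 4.6(1), these residuals have total squared norm $\Omega(\|X_{i'i}\|_F^2)$.

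The residuals with all indices in block $i$ are those of the fixed system (6) at $X_{ii}$. Their squared norm is $\Omega(\operatorname{dist}(X_{ii},\mathcal Z)^2)$. All these groups of residuals are disjoint, so summing proves both claims. ∎

**Corollary 4.8.** *Every permutation of $V$ that preserves $P$ acts by permuting subdigits and renaming their values. In particular, there are $e^{O(k\log k)}$ valid labelings.*

*Proof.* Such a permutation $\sigma$ preserves $\boldsymbol\rho$ and the kernel $y(v)^\top\mathbf By(u)$. The coordinates of $y$ form an orthonormal basis for the range of this kernel. So $y\circ\sigma=Qy$ for an orthogonal matrix $Q$ that preserves $\mathbf B$ and the law of $y$. Conjugation by $Q$ then preserves the algebra $\ker\mathcal L$ and permutes its minimal projections $\Pi_{i,s}$. This proves the first claim. A valid labeling is such a permutation followed by a renaming of symbols, so there are at most $(gk)!\,(q!)^{gk+1}$ of them. ∎

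If $\Theta$ is not a Kronecker product up to renaming, then $g=1$ and the subdigits are the digits. This is always the case when $q$ is prime.

### 4.6 Tensor Decomposition

**Lemma 4.9.** *With high probability, one can compute all $gk$ subdigits on $C$, up to their order and the names of their values.*

*Proof.* The procedure is equivariant under rotations, so we may take $U=I$ in Lemma 4.5. Build $\hat{\mathcal L}$ from $\hat B$ and the empirical cumulants. Then $\hat{\mathcal L}\approx\mathcal L$. By Lemma 4.7, the projection onto the right singular vectors of $\hat{\mathcal L}$ with singular value below $1/k$ is $\approx$ the projection onto $\ker\mathcal L$.

Apply this projection to a standard Gaussian element of the space of symmetric matrices. With high probability the result satisfies

$$\hat X\approx\sum_{i,s}\frac{\xi_{i,s}}{\sqrt{\operatorname{rank}\Pi_s}}\,\Pi_{i,s},$$

where the $\xi_{i,s}$ are independent standard Gaussians. With probability $1-O(1/k)$, the $gk$ coefficients are pairwise at least $k^{-3}$ apart. Cluster the eigenvalues of $\hat X$ at resolution $k^{-4}$. By Davis–Kahan, the resulting spectral projections are $\approx$ the $\Pi_{i,s}$, in some order.

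Applying one of them to $\hat y(v)$ gives a vector $\approx\Pi_{i,s}y(v)$, uniformly over $C$. The possible values of $\Pi_{i,s}y(v)$ are a constant distance apart. Clustering at resolution $1/k$ therefore recovers the subdigit exactly. ∎

### 4.7 Putting Everything Together

**Theorem 4.10** (Formal version of Theorem 1.3). *Suppose Assumption 1.1 holds and $\gamma_E>0$. There is $m_0(\Theta)$ such that, for every fixed odd $m\ge m_0$, Algorithm 1 runs in time $(n+|E|)k^{O_q(1)}$ and with high probability has the following properties.*

*Its labels agree on $C$ with a valid labeling, and $C$ contains every good vertex. All but an $e^{-\Omega(k)}$ fraction of the edges lie inside $C$. If $\gamma_V>0$, then $|C|\ge(1-e^{-\Omega(k)})n$. If $\gamma_{\min}>0$, then $C=V$.*

*Proof.* We first describe step 6. For each recovered subdigit, compute the empirical law of its two values over ordered adjacent pairs in $C$. Since $S_*\subseteq C\subseteq V$, each count lies between the corresponding counts for $S_*$ and for $V$. For values $x,x'$ of subdigit $(i,s)$, both of these counts have mean $R^k(\mu_s(x,x')\pm e^{-\Omega(k)})$ and variance $O(R^k)$. By Chebyshev's inequality, all $gk$ empirical laws are accurate to $e^{-\Omega(k)}$ with high probability.

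Put two subdigits in the same class if some renaming of values makes their empirical laws agree to within $1/k$. The $\mu_s$ form a fixed finite list, so for large $k$ a renaming passes this test exactly when it makes the true laws equal. Rename the values within each class to match one representative.

A class that occurs $c$ times among $\mu_1,\dots,\mu_g$ has $ck$ members. Give $c$ of them to each of $k$ new positions, listing the classes in the same order at every position. Each position now takes $q$ values, which we name by one common bijection with $[q]$. This defines a bijection $\sigma:V\to[q]^k$ that we can evaluate on $C$. By Lemma 4.6, $P=R^k\bigotimes_{i,s}\mu_s$, so $\sigma$ is valid.

Lemma 4.3 shows that $C$ contains all good vertices. The expected number of edges with an endpoint outside $S_*$ is at most $R^k\boldsymbol\rho(V\setminus S_*)=e^{-\Omega(k)}R^k$, while $|E|$ is of order $R^k$ with high probability. Markov's inequality gives the claim about edges. The two claims about vertices follow from Fact 3.2 once $m$ is large.

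For the running time, steps 2 and 3 use $\ell(N+1)$ sparse matrix–vector products. All eigenvalue and tensor computations have size $k^{O_q(1)}$ and need only inverse-polynomial precision in $k$. The remaining work is $k^{O_q(1)}$ per vertex or edge. ∎

## 5 Estimating the Initiator

The unlabeled edges form an $e^{-\Omega(k)}$ fraction of the graph, which may be much larger than the statistical error $R^{-k/2}$. We therefore restrict to an explicitly known set of labels on which the graph is fully observed, and add back the expected contribution of the rest.

**Theorem 5.1** (Formal version of Theorem 1.5). *Under the hypotheses and within the running time of Theorem 4.10, one can compute $\hat\Theta$ such that, with high probability, $\|\hat\Theta-\Theta'\|_1=O(kR^{-k/2})$ for some renaming $\Theta'$ of $\Theta$. Here $\|\cdot\|_1$ is the entrywise norm.*

*Proof.* Let $\pi_{uv}$ be the empirical law of the pairs $(u_i,v_i)$, viewed as a $q\times q$ matrix. For $S\subseteq V$ and a nonnegative matrix $\theta$, put

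$$T_S=\sum_{u,v\in S}A_{uv}\pi_{uv},\qquad F_S(\theta)=\sum_{u,v\in S}\theta^{\otimes k}(u,v)\pi_{uv}.$$

Then $\mathbb ET_S=F_S(\Theta)$ for fixed $S$, and $F_V(\theta)=\|\theta\|_1^{k-1}\theta$. The inverse of $F_V$ is $\Psi(T)=\|T\|_1^{1/k-1}T$. It is $O(R^{-k})$-Lipschitz on nonnegative matrices with $\|T\|_1\ge R^k/2$.

For fixed $S$, Bernstein's inequality gives

$$\|T_S-F_S(\Theta)\|_1=O(kR^{k/2})\tag{7}$$

with probability $1-e^{-\Omega(k^2)}$. Take a union bound over $V$, $S_*$, the $k^{O(q)}$ sets $\{u:\|\pi_u-\pi\|_1\le\delta^2\}$ with $\pi$ a type, and all valid labelings (Corollary 4.8). Then (7) holds for these sets in the labeling found by the algorithm. We work in that labeling and write $\Theta$ for $\Theta'$.

Start from $\theta_0=\Psi(T_C)$. Since $T_{S_*}\le T_C\le T_V$ entrywise, $\|\theta_0-\Theta\|_1=e^{-\Omega(k)}$. Let $\pi$ be a type nearest to the normalized row sums of $\theta_0$, so that $\|\pi-\rho\|_1=O(1/k)$. Set $S=\{u:\|\pi_u-\pi\|_1\le\delta^2\}$. Then $S\subseteq S_*\subseteq C$, so we know $T_S$ exactly.

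Let $\Delta=F_V-F_S$. It can be evaluated in time $k^{O(q^2)}$ by summing over joint types. Iterate

$$\theta_{j+1}=\Psi\big(T_S+\Delta(\theta_j)\big).$$

Consider a nonnegative symmetric $\theta$ within $k^{-2}$ of $\Theta$. Differentiating $\theta^{\otimes k}(u,v)$ in one entry fixes one of the $k$ pairs $(u_i,v_i)$. After factoring out $\|\theta\|_1^{k-1}=O(R^k)$, the other pairs are independent with law $\theta/\|\theta\|_1$. By Hoeffding's inequality, they put $u$ or $v$ outside $S$ with probability $e^{-\Omega(k)}$. So $\Delta$ is $R^ke^{-\Omega(k)}$-Lipschitz in this neighborhood.

Now $\Theta=\Psi(F_S(\Theta)+\Delta(\Theta))$, and $\|T_S\|_1\ge R^k/2$. By (7) and the two Lipschitz bounds,

$$\|\theta_{j+1}-\Theta\|_1\le O(kR^{-k/2})+e^{-\Omega(k)}\|\theta_j-\Theta\|_1.$$

By induction the iterates stay in the neighborhood, and $\hat\Theta=\theta_k$ has the claimed error. ∎

## Appendix A: Lower Bounds

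In this appendix the algorithm may know $\Theta$ when it labels vertices, and may use unlimited time. An *isolated edge* is a component with two vertices and no loop.

**Lemma A.1.** *For any algorithm, with high probability the following holds for every valid labeling $\sigma$. Fewer than $k^2$ isolated vertices are labeled according to $\sigma$, and fewer than $k^2$ isolated edges have an endpoint labeled according to $\sigma$.*

*Proof.* Consider one of the two kinds of component, and suppose $G$ has $I\ge k^2$ of them. Composing the hidden renaming with a uniformly random permutation of these components changes neither its law nor the algorithm's input. We may therefore fix the output and randomize only this permutation.

Fix $\sigma$ and put $j=k^2$. Any $j$ specified input vertices in distinct components are all labeled correctly with probability at most $(I-j)!/I!$. There are at most $2^j\binom Ij$ ways to choose them. So the claim fails for $\sigma$ with probability at most $2^j/j!$. Corollary 4.8, which does not require $\gamma_E>0$, allows a union bound over $\sigma$. ∎

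**Theorem A.2** (Formal version of the label bounds in Theorem 1.6). *Under Assumption 1.1, the following hold with high probability for any algorithm, with respect to every valid labeling.*

1. *If $\gamma_E<0$ and $R>1$, only $o(|E|)$ edges have a correctly labeled endpoint.*
2. *If $\gamma_V<0$, only $o(n)$ vertices are correctly labeled.*
3. *If $\gamma_{\min}<0$, some vertex is not correctly labeled.*

The condition $R>1$ only says that the expected number of edges tends to infinity.

*Proof.* Suppose $\gamma_E<0$. The expected number of ordered adjacent pairs $(u,v)$ in which $u$ has another incident edge is at most

$$\sum_ud(u)\min\{1,d(u)\}=R^k\,\mathbb E_{\boldsymbol\rho}\min\{1,d\}=o(R^k).$$

The last step holds because $k^{-1}\ln d\to\gamma_E$ in probability under $\boldsymbol\rho$. The expected number of loops is $(\operatorname{tr}\Theta)^k=o(R^k)$. Since $|E|$ is of order $R^k$ with high probability, almost all edges are isolated.

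If $\gamma_V<0$, the law of large numbers shows that almost all vertices have expected degree $o(1)$, so almost all vertices are isolated.

If $r_a<1$ for some $a$, consider the $\Omega(k^3)$ words with exactly three digits different from $a$. Their expected degrees sum to $O(k^3r_a^k)=o(1)$, so all of them are isolated with high probability.

In each case Lemma A.1 gives the conclusion. ∎

**Proposition A.3.** *Suppose $R>1$ and all entries of $\Theta$ are below $1$. Let $\varepsilon=c/(kR^{k/2})$ for a small enough constant $c>0$. Even with known labels, every estimator has error $\Omega(\varepsilon)$ with probability at least $1/3$ on one of the initiators $\Theta$ and $(1-\varepsilon)\Theta$.*

*Proof.* Corresponding edge probabilities satisfy $|p-p'|\le k\varepsilon p$, and $p\le1/2$ for large $k$. The KL divergence between the two graph distributions is therefore at most

$$\sum_{\{u,v\}:\,p>0}\frac{(p-p')^2}{p(1-p)}\le2k^2\varepsilon^2R^k=2c^2.$$

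By Pinsker's inequality their total variation distance is at most $c$. The entry sums of the two initiators differ by $\varepsilon R$, and renaming symbols does not change these sums. An estimate with entrywise $\ell_1$ error below $\varepsilon R/2$ therefore identifies which initiator was used. For $c\le1/3$, no test does this with probability above $2/3$ under both. ∎
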